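# THE PRICE OF CONTINUITY IN DETERMINISTIC NEAR-OPTIMAL FEEDBACK CONTROL

Claude

*Autonomous unpublished manuscript*

This paper asks when a finite-horizon control problem has Lipschitz feedback controls that are near-optimal uniformly in the initial time and state. The main result concerns one machine making $N\ge 7$ products, with any terminal cost built from the surpluses by maxima and minima, other than their overall maximum or minimum. Such controls exist if and only if a simplicial complex attached to the cost and its Alexander dual are both contractible. Consequently, with $N$ part of the input, their existence is undecidable. Two complementary results are proved for bounded Lipschitz dynamics and running cost, Lipschitz terminal cost and a compact control region. If the data have Lipschitz state derivatives and the control region is connected by Lipschitz paths, the least worst-case loss of Lipschitz feedback lies between $\delta$ and $C\sqrt\delta$, where $\delta$ measures the irreversibility of the value function; both orders are attained. Without these two extra assumptions, there are still near-optimal feedback controls, in general discontinuous, whose closed-loop equation has exactly one solution from every initial point.

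*Key words.* Near-optimal control, Lipschitz feedback, value function, production planning, h-cobordism, undecidability.

**1. Introduction.** One reason to give up exact optimality is to obtain better behaved controls. Zhou (1996) developed dynamic programming for near-optimal controls with this aim. He illustrated it on a machine making one product, where the discontinuous optimal policy can be replaced by a Lipschitz one at an arbitrarily small loss. His verification theorem for feedback controls assumes that the closed-loop equation is uniquely solvable from every initial point. Two questions remain. Which problems have Lipschitz near-optimal feedback controls? And does every problem have near-optimal feedback controls that are uniquely solvable?

It is known that topology can rule out continuous feedback, both for stabilization (Sontag and Sussmann 1980, Brockett 1983, Coron 1990, Kvalheim and Koditschek 2022) and for near-optimality (Bressan 1998). The topological conditions in this literature are necessary ones. In the other direction, Artstein (1983) obtained continuous relaxed feedback from smooth Lyapunov functions. Kunisch and Vásquez-Varas (2023) constructed smooth feedback laws that, under a Lyapunov hypothesis, are uniformly near-optimal when the value function is $C^1$ or semiconvex, and near-optimal in $L^p$ when it is semiconcave. As for the second question, the patchy feedbacks of Ancona and Bressan (2007) and Bressan and Priuli (2007) have closed-loop solutions, all of them near-optimal, but these need not be unique.

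We study the first question through the *price of continuity* $P$, the infimum over Lipschitz feedback controls of the worst-case loss. Our main result computes $P$ for a multiproduct relative of Zhou's example, with a terminal cost built from maxima and minima, other than the overall maximum or minimum. Such a cost determines a simplicial complex $K$. For $N\ge7$ products and horizon $T$,

$$P=0\ \text{ if $K$ and its Alexander dual are both contractible,}\qquad P=T/N\ \text{ otherwise.}$$

The second value is the loss of simply producing at the demand rate. The model has linear dynamics, no running cost and an explicit value function. Nevertheless, when $N$ is part of the input, no algorithm decides which case holds, and the Lipschitz constants needed in the first case have no computable bound. It can also happen that near-optimal open-loop controls depend continuously on the initial state while $P=T/N$.

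For data with Lipschitz state derivatives and a control region connected by Lipschitz paths, we show that $P=0$ exactly when the value function is reversible, and we estimate $P$ sharply. The second question has an affirmative answer for all bounded Lipschitz dynamics and running costs and all Lipschitz terminal costs.

Several ideas are borrowed. The necessity argument is of the type used in Conley (1978). Cancelling critical points to simplify a flow goes back to Smale (1962); see also Reineck (1992). Contractibility was connected with monotone Boolean functions by Kahn, Saks and Sturtevant (1984). Noncomputable growth is deduced from undecidability in the manner of Nabutovsky (1995). Reversible viscosity solutions were studied by Barron, Cannarsa, Jensen and Sinestrari (1999). For other undecidable problems in control, see Blondel and Tsitsiklis (2000).

Definitions and tools are collected in §2. The production model is solved in §3, and the consequences are drawn in §4. Smooth data are treated in §5, and uniquely solvable feedback is constructed in §6. Open problems are listed in §7.

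**2. Preliminaries.** For $(s,y)\in[0,T]\times\mathbb R^d$, the problem is to minimize

$$J(s,y;u(\cdot))=\int_s^T L(t,x(t),u(t))\,dt+h(x(T)),\qquad \dot x=f(t,x,u),\quad x(s)=y,\tag{2.1}$$

over measurable controls with values in a compact set $\Gamma\subset\mathbb R^m$. The infimum is denoted by $V(s,y)$.

*Assumptions.* We always assume (A1). The other two assumptions are used only where stated.

(A1) $f$ and $L$ are bounded and Lipschitz in $(t,x,u)$, and $h$ is Lipschitz. We put $M=\sup|f|$.

(A2) $f$, $L$, $h$ are differentiable in $x$, and $f_x,L_x,h_x$ are Lipschitz in $x$, uniformly in $(t,u)$.

(A3) Any two points of $\Gamma$ are joined by a Lipschitz path in $\Gamma$.

*Notation.* The norm $|\cdot|$ is Euclidean, $x^+$ is the componentwise positive part, and $\mathbf 1=(1,\dots,1)$. We write $\Delta_n$ for the simplex of probability vectors in $\mathbb R^n$. The function $\rho$ is a smooth probability density supported in the unit ball, and $\rho_r$ is its rescaling to radius $r$. The letter $C$ denotes constants that may change from line to line.

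Under (A1), $V$ is Lipschitz and satisfies the dynamic programming principle. Moreover,

$$V_t+\mathcal H(t,x,V_x)=0\ \text{ a.e.},\qquad \mathcal H(t,x,p)=\min_{u\in\Gamma}\{p\cdot f(t,x,u)+L(t,x,u)\};\tag{2.2}$$

see Cannarsa and Sinestrari (2004). The *regret* of a trajectory on $[s,t]$ is

$$\mathcal R[s,t]=\int_s^tL\,dr+V(t,x(t))-V(s,x(s)).$$

It is additive over adjacent intervals, $0\le\mathcal R[s,t]\le C(t-s)$, and $\mathcal R[s,T]=J-V$.

DEFINITION 2.1. A Borel map $u:[\alpha,\beta]\times\mathbb R^d\to\Gamma$ is an *admissible feedback* if, for each $(s,y)$, the equation $\dot x=f(t,x,u(t,x))$ a.e. has exactly one absolutely continuous solution on $[s,\beta]$ with $x(s)=y$.

This is the notion of Fleming and Rishel (1975) used by Zhou (1996). Admissible feedbacks on consecutive intervals can be concatenated.

DEFINITION 2.2. The *loss* of an admissible feedback on $[0,T]$ is the supremum of $J-V$ over all $(s,y)$. The *price of continuity* $P$ is the infimum of the loss over feedbacks that are Lipschitz in $(t,x)$.

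DEFINITION 2.3. The *price of continuous planning* $P_0$ is the infimum of $\sup_y\{J(0,y;u_y)-V(0,y)\}$ over maps $y\mapsto u_y(\cdot)$ into open-loop controls that are continuous in $L^1$.

A Lipschitz feedback generates such a map, so $P_0\le P$.

A *complex* on $[N]=\{1,\dots,N\}$ is a nonempty family $K$ of subsets of $[N]$ closed under taking subsets. Not every singleton has to belong to $K$. Its realization and its *Alexander dual* are

$$|K|=\{p\in\Delta_N:\operatorname{supp}p\in K\},\qquad K^*=\{\sigma\subset[N]:[N]\setminus\sigma\notin K\}.$$

We have $K^{**}=K$, and we call $K$ contractible if $|K|$ is. We need three facts from topology. The first is a special case of the relative h-cobordism theorem (Smale 1962; see also Milnor 1965).

LEMMA 2.1. *Let $W$ be a compact smooth manifold with corners, of dimension at least $6$, with boundary $M_-\cup\Sigma\cup M_+$. Here $M_\pm$ are disjoint manifolds with boundary, and $\Sigma$ has a product structure $\partial M_-\times[-1,1]$ whose ends are $\partial M_\pm$. If $W$, $M_-$ and $M_+$ are contractible, this product structure extends to a diffeomorphism $W\cong M_-\times[-1,1]$.*

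LEMMA 2.2. (a) *(Alexander duality; see Björner and Tancer 2009.) $\widetilde H_i(K)\cong\widetilde H^{N-i-3}(K^*)$.*

(b) *(Novikov; see Tancer 2016, Appendix.) No algorithm decides whether a finite simplicial complex is contractible.*

We also need a feedback form of the classical chattering lemma. Given $A=\{a_1,\dots,a_n\}\subset\Gamma$, a *relaxed feedback* is a Lipschitz map $\pi:[\alpha,\beta]\times\mathbb R^d\to\Delta_n$. Its dynamics and running cost are $f^\pi=\sum_j\pi_jf(\cdot,\cdot,a_j)$ and $L^\pi=\sum_j\pi_jL(\cdot,\cdot,a_j)$.

LEMMA 2.3. *For each relaxed feedback $\pi$ and $\varepsilon>0$ there is an admissible $A$-valued feedback whose trajectories and accumulated running costs are within $\varepsilon$ of those of $\pi$, for all initial data. Under (A3), there is also a Lipschitz $\Gamma$-valued feedback with this property.*

PROOF. Take a grid $t_k$ of small step $r$, and put

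$$\theta_{kj}(t,x)=(t-t_k)/r-\sum_{i\le j}\pi_i(t_k,x).$$

For $t\in[t_k,t_{k+1})$, let $u(t,x)=a_j$ if $\theta_{k,j-1}\ge0>\theta_{kj}$.

If $r$ is small, each $\theta_{kj}$ increases at rate at least $1/(2r)$ along every curve of speed at most $M$. Hence a solution using $a_j$ must keep it until $\theta_{kj}$ vanishes, and then passes to a higher index. This gives existence and uniqueness.

Along any such curve, $a_j$ is used for a time $r\pi_j(t_k,x(t_k))+O(r^2)$ in $[t_k,t_{k+1})$. So the integrals of $(f,L)$ and $(f^\pi,L^\pi)$ along it differ by $O(r)$, and Gronwall's inequality proves the first claim.

Under (A3), take an $n$-periodic Lipschitz map $\gamma:\mathbb R\to\Gamma$ with $\gamma(j)=a_j$, and set

$$\tilde u=\gamma\Big(1+\sum_k\sum_{j=1}^n\min\{\theta_{kj}^+/r,\,1\}\Big).$$

This feedback is Lipschitz, and it equals $u$ unless some $\theta_{kj}$ lies in $[0,r)$. Along a curve of speed at most $M$, that happens for a total time $O(r)$. The same estimate follows. □

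**3. A production planning model.** A machine of unit capacity makes $N$ products, each demanded at rate $1/N$. Let $x\in\mathbb R^N$ be the vector of surpluses and $e=\mathbf 1/N$. The problem is

$$\dot x=u-e,\qquad u\in\Delta=\Delta_N,\qquad J=h(x(T)),\tag{3.1}$$

where $h$ is built from $x_1,\dots,x_N$ by maxima and minima. Let $K$ be the family of sets at whose indicator vectors $h$ vanishes. Since $h$ commutes with nondecreasing maps applied to all coordinates,

$$h(x)=h_K(x):=\min_{\sigma\in K}\max_{i\notin\sigma}x_i .$$

Thus the cost is the largest surplus left after a permitted bundle of products has been written off. We exclude $h=\max_ix_i$ and $h=\min_ix_i$. Equivalently, $|K|$ and $|K^*|$ are both nonempty.

The function $h$ is nondecreasing, $1$-Lipschitz and positively homogeneous, and $h(x+c\mathbf 1)=h(x)+c$. From the definition,

$$h(x)\le c\iff\{i:x_i>c\}\in K,\qquad h(x)<c\iff\{i:x_i\ge c\}\in K.\tag{3.2}$$

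Comparing these equivalences for $K$ and $K^*$ gives

$$h_{K^*}(-x)=-h_K(x).\tag{3.3}$$

LEMMA 3.1. *We have $V(t,x)=h(x)-(T-t)/N$. With $z(t)=x(t)+te$, so that $\dot z=u$,*

$$\mathcal R[s,t]=h(z(t))-h(z(s))\le t-s .\tag{3.4}$$

*Every point $(t,x)$ is reached from time $0$ by a trajectory with zero regret.*

PROOF. For $q\in\Delta$ and $\tau\ge0$ we have $h(x+\tau q)\ge h(x)$. Equality holds if $q$ is supported on a set $\sigma\in K$ attaining the minimum in $h_K(x)$, and such a set can be taken maximal, hence nonempty. This gives $V$ and (3.4).

The same fact for $K^*$, together with (3.3), gives $q\in\Delta$ with $h(x-tq)=h(x)$. The constant control $q$ then arrives at $(t,x)$ with zero regret. □

The constant control $u=e$ has loss $T/N$, so $P\le T/N$. The main result is as follows.

THEOREM 3.1. (a) *If $K$ or $K^*$ is not contractible, then $P=T/N$.*

(b) *If $N\ge7$ and both $K$ and $K^*$ are contractible, then $P=0$. More precisely, there is a constant $C_K$ such that for each $\varepsilon>0$ some time-independent feedback with Lipschitz constant at most $C_K/\varepsilon$ has loss at most $\varepsilon$ on every horizon.*

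Write $\nu(x)=x^+/\sum_ix_i^+$ whenever $x^+\neq0$.

PROOF OF (a). Suppose that a Lipschitz feedback has loss at most $\varepsilon$, where $0<\varepsilon<T/N$. We work in the coordinate $z$.

For $s\in[0,T]$ and $p\in|K|$, let $Z(s,p)$ be the position at time $T$ of the closed-loop trajectory through $sp$ at time $s$. The map $Z$ is continuous and takes values in $T\Delta$. Also $Z(T,p)=Tp$, and $Z(0,\cdot)$ is constant.

By (3.2), $h(sp)\le0$, so (3.4) gives $h(Z)\le\varepsilon$. Hence $\{i:Z_i>\varepsilon\}\in K$, and this set is nonempty because $N\varepsilon<T$. Therefore

$$(s,p)\mapsto\nu(Z(s,p)-\varepsilon\mathbf 1)\tag{3.5}$$

is a homotopy in $|K|$ from a constant map to $p\mapsto\nu(Tp-\varepsilon\mathbf 1)$. The latter map does not enlarge supports, so it is homotopic to the identity along line segments. Thus $K$ is contractible.

For $p\in|K^*|$, let $Y(s,p)$ be the position at time $0$ of the closed-loop trajectory through $-(T-s)p$ at time $s$. Then $-Y$ is continuous with values in $T\Delta$. Also $-Y(0,p)=Tp$, and $Y(T,\cdot)$ is constant.

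By (3.2) and (3.3), $h(-(T-s)p)\ge0$. The regret on $[0,s]$ is at most $\varepsilon$, so $h(Y)\ge-\varepsilon$, that is, $h_{K^*}(-Y)\le\varepsilon$. The preceding argument now shows that $K^*$ is contractible. □

For part (b), note that $\sum_ix_i$ is constant along trajectories and that translation along $\mathbf 1$ does not affect regrets. So we may work in $E=\{x:\sum_ix_i=0\}$. The velocity set $\Delta-e$ is a neighborhood of $0$ in $E$ and lies in the unit ball.

LEMMA 3.2. *There are a locally Lipschitz field $v_0:E\setminus\{0\}\to\Delta-e$, homogeneous of degree $0$, and a Lipschitz function $G:E\to\mathbb R$, positively homogeneous of degree $1$ and smooth away from $0$, such that:*

(i) *trajectories of $v_0$ have zero regret, and $G_x\cdot v_0\le-1/(2N)$;*

(ii) *$\{G=-1\}$ is homotopy equivalent to $|K|$, and $\{G=1\}$ to $|K^*|$.*

PROOF. For $x\in E\setminus\{0\}$ we have $\max_ix_i-\min_ix_i\ge|x|/\sqrt N$. Hence the numbers

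$$w_i(x)=\big(|x_i-h(x)|-|x|/(4\sqrt N)\big)^+$$

are not all zero. Put $v_0(x)=\nu(w(x))-e$ and $\kappa=1/(16N)$.

If $|y-x|\le\kappa|x|$ and $w_i(x)>0$, then $|y_i-h(y)|\ge(1/(4\sqrt N)-2\kappa)|x|>0$. By (3.2), $h$ does not depend on the $i$th coordinate near $y$. Consequently,

$$h(y+tv_0(x))=h(y)-t/N\quad\text{for small }|t|,\tag{3.6}$$

uniformly in such $y$. Taking $y=x$ shows that $h$ decreases at rate exactly $1/N$ along $v_0$, so the regret is zero.

Define

$$G(x)=\int_Eh(x+\kappa|x|\xi)\rho(\xi)\,d\xi .$$

This function has the stated regularity, and $|G-h|\le\kappa|x|$. By (3.6), $G_x\cdot v_0\le-1/N+\kappa$. This proves (i).

For (ii), consider the cone $\Omega=\{x\in E:h(x)<0\}=\{x\in E:\{i:x_i\ge0\}\in K\}$. The map $\nu$ sends $\Omega$ to $|K|$, and $j(p)=p-e$ sends $|K|$ to $\Omega$. Negative coordinates of $x$ remain negative on the segment from $x$ to $j(\nu(x))$, so this segment lies in $\Omega$. Also $\operatorname{supp}\nu(j(p))\subset\operatorname{supp}p$. Thus $\nu$ and $j$ are homotopy inverses.

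By homogeneity, $\Omega\cong\{x\in E:h=-1\}\times(0,\infty)$. So the level set $\{h=-1\}$ in $E$ has the homotopy type of $|K|$. By (3.3), the level set $\{h=1\}$ has that of $|K^*|$.

Finally, both $h$ and $G$ decrease along $v_0$ at rate at least $1/(2N)$. The trajectory through a point $x$ of $\{h=\pm1\}$ therefore meets $\{G=\pm1\}$ at a unique time $t$, with $|t|\le2N\kappa|x|=|x|/8$. It cannot reach the origin within that time, and $t$ depends continuously on $x$. The same holds with $h$ and $G$ exchanged. Hence the corresponding level sets are homeomorphic. □

The field $v_0$ is optimal but singular at the origin. The next lemma is what allows the singularity to be removed.

LEMMA 3.3. *Let $N\ge7$, and let $K$ and $K^*$ be contractible. There are a compact neighborhood $W$ of $0$ in $E$ and a Lipschitz function $F$, equal to $G$ outside $W$, with the following property. For every point of $E$ there are $w\in\Delta-e$ and $c>0$ such that $F_x\cdot w\le-c$ a.e. near that point.*

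PROOF. Let $\psi$ be the restriction of $G$ to the unit sphere of $E$. At a zero of $\psi$ the radial derivative of $G$ vanishes, while $G_x\ne0$. So $0$ is a regular value of $\psi$. Choose $R$ so large that $\psi$ has no critical point in $\{|\psi|\le2/R\}$. Put

$$W=\{|x|\le R,\ |G|\le1\},\qquad M_\pm=\{|x|\le R,\ G=\pm1\},\qquad\Sigma=\{|x|=R,\ |G|\le1\}.$$

Then $W$ is a compact manifold with corners, of dimension $N-1\ge6$. It is star-shaped, hence contractible. The restriction of $G$ to $\Sigma$ has no critical points, so $\Sigma\cong\partial M_-\times[-1,1]$ with $G$ as the second coordinate.

Radial projection identifies $M_\pm$ with $\{\pm\psi\ge1/R\}$, and $\{G=\pm1\}$ with $\{\pm\psi>0\}$. The first set is a deformation retract of the second, by the gradient flow of $\psi$. So $M_\pm$ are contractible by Lemma 3.2.

Lemma 2.1 now gives $W\cong M_-\times[-1,1]$. The second coordinate $\widetilde G:W\to[-1,1]$ is smooth, has no critical points, and equals $G$ on $\partial W$. Let $F=\widetilde G$ on $W$ and $F=G$ elsewhere.

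Away from $\partial W$, the function $F$ is smooth with nonzero gradient. At a point of $M_\pm\setminus\Sigma$, the gradients of $G$ and $\widetilde G$ are positive multiples of each other. At a point of $\Sigma$, take a vector tangent to $\Sigma$ along which $G$ decreases; then $\widetilde G$ has the same derivative along it.

In each case one vector is a direction of strict decrease for all the smooth pieces of $F$ near the point. A small positive multiple of this vector lies in $\Delta-e$. □

PROOF OF THEOREM 3.1(b). Cover $W$ by finitely many bounded open sets $O_k$, with vectors $w_k$ as in Lemma 3.3. Take a smooth partition of unity $\chi_0,\chi_1,\dots$ subordinate to $E\setminus W,O_1,\dots$, and put

$$v=\chi_0v_0+\sum_{k\ge1}\chi_kw_k .$$

This field is globally Lipschitz, takes values in $\Delta-e$, and equals $v_0$ outside some closed ball $B$.

There is a single $c>0$ such that, for every $x$, we have $F_x(y)\cdot v(x)\le-c$ for a.e. $y$ near $x$. Hence $F$ decreases at rate at least $c$ along every trajectory of $v$. The time between the first and last visits of a trajectory to $B$ is therefore at most

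$$\tau_K=(\max_BF-\min_BF)/c.$$

No regret accumulates outside $B$. By (3.4), the total regret is at most $\tau_K$, whatever the horizon.

Let $x^E$ be the orthogonal projection of $x$ on $E$. By homogeneity, the feedback $u(x)=e+v(\tau_Kx^E/\varepsilon)$ has loss at most $\varepsilon$. Its Lipschitz constant is at most $\tau_K\operatorname{Lip}(v)/\varepsilon$. □

EXAMPLE 3.1. Let $N=3$, and let $h$ be the median of the three surpluses. Then $|K|$ consists of three points, so $P=T/3$.

REMARK 3.1. Part (a) is not peculiar to Lipschitz feedback. Suppose that all Filippov solutions of a Borel feedback have regret at most $\varepsilon<T/N$. Mollify the feedback in $x$. As the radius tends to zero, trajectories from a bounded set converge along subsequences to Filippov solutions. So their regrets are eventually bounded by a number below $T/N$. The proof of (a) uses only such trajectories and their continuous dependence on initial data, and it again shows that $K$ and $K^*$ are contractible.

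**4. Undecidability.** We first arrange that one of the two conditions in Theorem 3.1 implies the other.

LEMMA 4.1. *Let $Q$ be a complex on $[N_0]$ with $|Q|\neq\emptyset$, regarded as a complex on $[N]$ with $N=N_0+6$. Then $|Q^*|$ is nonempty and simply connected. It is contractible if $Q$ is acyclic.*

PROOF. The complement of a set with at most three elements has more than $N_0$ elements. So $Q^*$ contains the full $2$-skeleton of $\Delta$, and it is simply connected. If $Q$ is acyclic, so is $Q^*$ by Lemma 2.2(a). The theorems of Hurewicz and Whitehead finish the proof. □

For $\theta>0$, define the real-analytic terminal cost

$$h_K^\theta(x)=-\theta\log\sum_{\sigma\in K}\Big(\sum_{i\notin\sigma}\exp(x_i/\theta)\Big)^{-1}.$$

It satisfies (A1) and (A2), and $|h^\theta_K-h_K|\le N\theta$.

THEOREM 4.1. *Consider (3.1) with $T=1$, where $N$ and $K$ form the input.*

(a) *No algorithm decides whether $P=0$.*

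(b) *No algorithm computes $P$ to a prescribed accuracy for the costs $h_K^\theta$ with rational $\theta$.*

(c) *For $N\ge7$, let $\Lambda(N)$ be the least integer such that every model with $N$ products and $P=0$ has a feedback with Lipschitz constant at most $\Lambda(N)$ and loss at most $1/(2N)$. Then $\Lambda$ has no computable upper bound.*

PROOF. Given a finite complex, pad it as in Lemma 4.1 and call the result $K$. By Theorem 3.1, $P=0$ if $K$ is contractible, and $P=1/N$ otherwise. Lemma 2.2(b) gives (a).

A uniform change of size $\eta$ in the terminal cost changes $P$ by at most $2\eta$. With $\theta=1/(16N^2)$, the two cases become $P\le1/(8N)$ and $P\ge7/(8N)$. This gives (b).

For (c), suppose that $\Lambda$ has a computable bound. If $K$ is contractible, apply (3.5) to a feedback as in the statement. This yields a homotopy from a constant map to the identity of $|K|$. By Gronwall's inequality, its Lipschitz constant has a computable bound.

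We can therefore compute a triangulation of $|K|\times[0,1]$ fine enough for this homotopy to have a simplicial approximation. The approximation maps the bottom face into one simplex of $K$. It sends each vertex of the top face to a vertex of the smallest simplex of $K$ containing that point. Conversely, any simplicial map with these two properties shows that $K$ is contractible. A finite search would thus decide contractibility, contradicting Lemma 2.2(b). □

The condition on $K^*$ is what separates feedback from open-loop planning.

THEOREM 4.2. *If $K$ is contractible, then $P_0=0$ in (3.1). There are models (3.1) with $P_0=0$ and $P=T/N$.*

PROOF. A contractible subcomplex is a retract of the simplex, so there is a continuous retraction $r:\Delta\to|K|$. Fix $\varepsilon>0$, and put

$$b(y)=(y-h(y)\mathbf 1)^+,\qquad m(y)=\sum_ib_i(y),\qquad q(y)=r\left(\frac{b(y)+(\varepsilon-m(y))^+e}{\max\{m(y),\varepsilon\}}\right).$$

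Use the constant control $q(y)$, which is continuous in $y$.

If $m(y)\ge\varepsilon$, then $q(y)=b(y)/m(y)$. Its support is $\{i:y_i>h(y)\}\in K$, so $h(y+Tq(y))\le h(y)$ by (3.2).

If $m(y)<\varepsilon$, then $\{i:y_i+Tq_i(y)>h(y)+\varepsilon\}\subset\operatorname{supp}q(y)\in K$. In both cases the regret is at most $\varepsilon$, so $P_0=0$.

Now let $Q$ be acyclic but not simply connected, for instance a triangulated Poincaré homology sphere with one open facet removed. Pad it as in Lemma 4.1 and take $K=Q^*$. Then $K$ is contractible and $K^*=Q$ is not. Theorem 3.1(a) gives $P=T/N$. □

**5. Smooth data and reversibility.** We return to the general problem (2.1). Let $\delta(t,x)$ be the infimum of $\mathcal R[0,t]$ over trajectories with $x(t)=x$, and put $\delta=\sup_{t,x}\delta(t,x)$.

Equivalently, $\delta=\sup(V-U)$, where

$$U(t,x)=\sup\Big\{V(0,x(0))-\int_0^tL\,dr:\ x(t)=x\Big\}$$

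is the value function of the time-reversed problem started from $V(0,\cdot)$. So $\delta$ is found by solving two Hamilton–Jacobi equations. We call $V$ *reversible* if $\delta=0$.

By Lemma 3.1, every model of §3 is reversible, although its price may be positive. This cannot happen for smooth data.

THEOREM 5.1. *Under (A1)–(A3),*

$$\delta\le P_0\le P\le C\sqrt\delta,\tag{5.1}$$

*where $C$ depends only on $T$ and the constants in (A1) and (A2). In particular, the conditions $P=0$, $P_0=0$ and $\delta=0$ are equivalent.*

PROOF. For a continuous family of controls $u_y$, the map $y\mapsto x_y(t)$ is continuous and moves points by at most $MT$. By Brouwer's theorem it is onto. Hence $\delta\le P_0$, and only the last inequality remains.

Fix $\tau>\sqrt\delta$. We show that $P\le C\tau$, which is trivial if $\tau\ge T$. So let $\tau<T$.

By (A2), $V(t,\cdot)$ is an infimum of functions with uniformly Lipschitz gradients. Thus, wherever $p=V_x(t,z)$ exists,

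$$V(t,y)\le V(t,z)+p\cdot(y-z)+C|y-z|^2\quad\text{for all }y.\tag{5.2}$$

Fix $t\ge\tau$ and $x$. Choose a trajectory arriving at $(t,x)$ with regret at most $\tau^2$, and let $y$ be its position at time $t-\tau$. Put

$$(v,\ell)=\frac1\tau\int_{t-\tau}^t(f,L)(t,x,u(r))\,dr .$$

Then $y=x-\tau v+O(\tau^2)$, and the bound on the regret gives

$$V(t-\tau,y)\ge\tau\ell+V(t,x)-C\tau^2 .$$

Let $|z-x|\le\tau^2$, and suppose that $p=V_x(t,z)$ exists. Apply a constant control $a$ from $(t-\tau,y)$. The dynamic programming principle and (5.2) give

$$V(t-\tau,y)\le\tau L(t,x,a)+V(t,x)+\tau p\cdot(f(t,x,a)-v)+C\tau^2 .$$

Comparing the two estimates and minimizing over $a$, we obtain

$$p\cdot v+\ell\le\mathcal H(t,z,p)+C\tau .\tag{5.3}$$

So one pair $(v,\ell)$ is nearly minimizing for all gradients of $V(t,\cdot)$ near $x$.

Let $w=V*\rho_{\tau^2}$, with the convolution taken in $x$. Then $|w-V|\le C\tau^2$, and $w_x$ is Lipschitz in $(t,x)$. The pair $(v,\ell)$ lies in the closed convex hull of $(f,L)(t,x,\Gamma)$. Therefore (2.2) and (5.3) give, for a.e. $t\ge\tau$ and all $x$,

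$$w_t+\mathcal H(t,x,w_x)\le w_t+w_x\cdot v+\ell=\int\big[V_x\cdot v+\ell-\mathcal H(t,z,V_x)\big]\rho_{\tau^2}(x-z)\,dz\le C\tau .$$

Take a finite $\tau$-net $\{a_j\}$ of $\Gamma$, and put $c_j=w_x\cdot f(t,x,a_j)+L(t,x,a_j)$. Let $\pi_j$ be proportional to $(\tau+\min_kc_k-c_j)^+$. Then $\pi$ is a relaxed feedback, and

$$w_t+w_x\cdot f^\pi+L^\pi\le C\tau\quad\text{for a.e. }t\ge\tau\text{ and all }x.$$

Integrating along a trajectory bounds its regret after time $\tau$ by $C\tau$. Its regret before time $\tau$ is also at most $C\tau$. Lemma 2.3 now gives $P\le C\tau$. □

EXAMPLE 5.1. Both orders in (5.1) are attained. First, let $\dot x=u\in[-1,1]$, $L=0$, $T=\pi$ and $h=\theta\cos x$, with $0<\theta\le1$. Then $V(0,\cdot)=-\theta$, so $\delta(T,0)=2\theta$. No regret exceeds $2\theta$, so $P=\delta=2\theta$.

Second, take the median $h$ of Example 3.1, and use the terminal cost $\theta(h*\rho_\theta)$. The constants in (A1) and (A2) are bounded uniformly for $0<\theta\le1$, and this cost differs from $\theta h$ by at most $\theta^2$. For the cost $\theta h$ we have $\delta=0$ and $P=\theta T/3$. So for the smoothed cost,

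$$\delta\le2\theta^2,\qquad P\ge\theta T/3-2\theta^2 .$$

Hence the exponent $1/2$ in (5.1) cannot be increased.

REMARK 5.1. Inequality (5.3) is a near-minimum condition with square-root error, like those in Zhou (1996, §4). The difference is that it is derived along trajectories *arriving* at a point, which makes it hold for all nearby gradients at once.

**6. Admissible near-optimal feedback.** We now show that the obstructions above concern continuity and not unique solvability.

THEOREM 6.1. *Under (A1), for every $\varepsilon>0$ there is an admissible feedback with finitely many values and loss at most $\varepsilon$. If (A3) also holds, there is an admissible feedback with loss at most $\varepsilon$ that is Lipschitz in $(t,x)$ on each of finitely many disjoint time intervals of total length at least $T-\varepsilon$.*

Fix a finite set $A\subset\Gamma$. The first lemma uses a discontinuity to clear all trajectories away from part of a hypersurface.

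LEMMA 6.1. *Let $\varphi:\mathbb R^d\to\mathbb R$ have a bounded Lipschitz gradient, let $c>0$, and let $0\le\alpha<\beta\le T$. For $a,b\in A$, put*

$$D_{ab}(x)=\varphi_x(x)\cdot[f(\beta,x,b)-f(\beta,x,a)].$$

*There are $\eta>0$ and an admissible $A$-valued feedback on $[\alpha,\beta]$ such that every trajectory starting at time $\alpha$ ends at a point where $|\varphi|>\eta$ or $\max_{a,b}D_{ab}<3c$.*

PROOF. Consider first one pair $(a,b)$, and an interval $[\alpha',\beta']\subset[\beta-l_0,\beta]$ of length $l$, with $l_0$ small. Let $\Phi_t(x)$ be the position at time $\beta'$ reached from $(t,x)$ under the constant control $a$. Put

$$m(t,x)=\varphi(\Phi_t(x))+cl/4,\qquad\theta(t)=c+c(t-\alpha')/l .$$

Use the control $b$ on $\{m\ge0,\ D_{ab}\ge\theta\}$, and $a$ elsewhere.

The map $\Phi_t-\mathrm{id}$ has size and Lipschitz constant $O(l_0)$. Hence, along any solution and for a.e. $t$, the derivative of $m$ is $0$ where $a$ is used, and is at least $D_{ab}-Cl_0\ge c/2$ where $b$ is used. Also $D_{ab}-\theta$ is strictly decreasing along every curve of speed at most $M$, because $c/l$ is large.

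A solution starting with $m<0$ must therefore use $a$ throughout. A solution starting with $m\ge0$ keeps $m\ge0$; it uses $b$ as long as $D_{ab}\ge\theta$, and $a$ afterwards. These curves are indeed solutions, so the feedback is admissible.

Suppose that a trajectory starting at time $\alpha'$ ends with $D_{ab}\ge2c$. Then $D_{ab}\ge\theta$ throughout, so its final value of $m$ is either negative or at least $cl/2$. Thus at time $\beta'$,

$$|\varphi|\ge cl/4\quad\text{or}\quad D_{ab}<2c .$$

Now treat all ordered pairs in consecutive intervals, the last of which ends at $\beta$. Choose their lengths $l_k$ to decrease so fast that, after the $k$th interval, $\varphi$ changes by less than $cl_k/8$ and every $D_{ab}$ by less than $c$. Use a constant control before the first interval. The claim holds with $\eta=c\min_kl_k/8$. □

Call a time interval a *regular piece* if it is equipped with a relaxed feedback, and a *window* if it is equipped with an admissible $A$-valued feedback. Such a piece $[\alpha,\beta]$ *carries* $g$ to $g'$ if all its trajectories starting at time $\alpha$ satisfy

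$$\int_\alpha^\beta L\,dt+g'(x(\beta))\le g(x(\alpha)),$$

with $L^\pi$ in place of $L$ on a regular piece.

A *scheme from $g$ to $g'$* consists of finitely many consecutive pieces and Lipschitz functions $g=g_0,\dots,g_k=g'$, such that the $j$th piece carries $g_{j-1}$ to $g_j$. Its *width* is the total length of its windows. We may add one constant to all the $g_j$, increase $g_0$, or decrease $g_k$.

LEMMA 6.2. *For $i=1,2$, let the relaxed feedback $\pi^i$ on $[\alpha,\beta]$ carry $g_i$ to $g_i'$, where these functions are Lipschitz. For every $\varepsilon>0$ there is a scheme of width at most $\varepsilon$ from $\min(g_1,g_2)+\varepsilon$ to $\min(g_1',g_2')$.*

PROOF. Write $\mathcal A_iw=w_t+w_x\cdot f^{\pi^i}+L^{\pi^i}$. The cost-to-go of $\pi^i$ with terminal cost $g_i'$ is Lipschitz and solves $\mathcal A_iw=0$ a.e. Extend the coefficients constantly in time beyond $[\alpha,\beta]$, extend the solution by the same equation, and mollify.

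For a given $c>0$, this produces a smooth function $w_i$, with bounded first and second derivatives, such that

$$|\mathcal A_iw_i|\le c,\qquad w_i(\alpha,\cdot)\le g_i+c,\qquad w_i(\beta,\cdot)\ge g_i'-c .$$

Put $w=\min(w_1,w_2)$, $\varphi=w_1-w_2$, $\gamma_1=\mathcal A_2w_1$ and $\gamma_2=\mathcal A_1w_2$. A direct computation gives

$$\varphi_x\cdot(f^{\pi^2}-f^{\pi^1})=\gamma_1+\gamma_2-\mathcal A_1w_1-\mathcal A_2w_2 .\tag{6.1}$$

Divide $[\alpha,\beta]$ into $n$ steps $[t_k,t_{k+1}]$ of length $\tau$. Take $\tau$ so small that $\gamma_1$ and $\gamma_2$ vary by at most $c$ in one step along curves of speed at most $M$.

Begin each step with a window $[t_k,t_k+l]$, where $l<\tau$, given by Lemma 6.1 for $\varphi(t_k+l,\cdot)$. Choose $\eta>0$ valid for all these windows. On the rest of each step, use

$$\pi=\lambda(\varphi)\pi^1+(1-\lambda(\varphi))\pi^2,$$

where $\lambda:\mathbb R\to[0,1]$ is Lipschitz, equals $1$ on $(-\infty,-\eta]$, and vanishes on $[\eta,\infty)$.

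Consider a trajectory starting at time $t_k$. We claim that on the regular piece, the running cost plus the increment of $w$ is at most $4c\tau+\eta$. There are three cases, according to the values at time $t_k+l$.

*Case 1: $\gamma_2\le3c$.* Then $\gamma_2\le4c$ on the whole piece. Let $\tilde w=\min(w_1,w_2-\eta)$. Where $\varphi\le-\eta$, we have $\tilde w=w_1$ and $\pi=\pi^1$. Elsewhere $\tilde w=w_2-\eta$, and both $\mathcal A_1w_2$ and $\mathcal A_2w_2$ are at most $4c$. So $d\tilde w/dt+L^\pi\le4c$ a.e. along the trajectory. The claim follows from $w-\eta\le\tilde w\le w$.

*Case 2: $\gamma_1\le3c$.* This is symmetric to Case 1.

*Case 3: $\gamma_1>3c$ and $\gamma_2>3c$.* The left side of (6.1) then exceeds $4c$, and it is a convex combination of the numbers $D_{ab}$. By Lemma 6.1, $|\varphi|>\eta$ at time $t_k+l$.

On the whole piece, $\gamma_1,\gamma_2>2c$. Thus $\dot\varphi=\mathcal A_1w_1-\gamma_2<0$ where $\varphi\le-\eta$, and $\dot\varphi=\gamma_1-\mathcal A_2w_2>0$ where $\varphi\ge\eta$. The trajectory stays on one side and uses only the corresponding $\pi^i$, with $w=w_i$. The claim follows.

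On the window, the same quantity is at most $C_wl$, where $C_w$ depends only on $w$ and the data. Put $\kappa=4c\tau+\eta+C_wl$. Assign the function $w(t_k,\cdot)+(n-k)\kappa+c$ to time $t_k$. To time $t_k+l$, assign the exact cost-to-go of the regular piece for the function assigned to $t_{k+1}$; this is Lipschitz.

We obtain a scheme of width $nl$ from $\min(g_1,g_2)+2c+n\kappa$ to $\min(g_1',g_2')$. It remains to choose $c$, $\tau$, $l$ and $\eta$ small, in that order. □

LEMMA 6.3. *Let $g'$ be Lipschitz. Let $v_1,\dots,v_k$ be the cost-to-go functions on $[\alpha,\beta]$ of finitely many relaxed feedbacks, all with terminal cost $g'$. For every $\varepsilon>0$ there is a scheme of width at most $\varepsilon$ from $\min_iv_i(\alpha,\cdot)+\varepsilon$ to $g'$.*

PROOF. We use induction on $k$, the case $k=1$ being clear. Take a scheme for $v_1,\dots,v_{k-1}$ with tolerance $\varepsilon'$, division points $t_j$ and functions $g_j$.

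Along any trajectory, the running cost plus the increment of $v_k$ is at most $C'$ times the elapsed time, with $C'$ independent of the scheme. Put

$$\hat g_j=v_k(t_j,\cdot)+C'\times(\text{total length of the windows after }t_j).$$

A window $[t_{j-1},t_j]$ carries $\hat g_{j-1}$ to $\hat g_j$. Hence it carries $\min(g_{j-1},\hat g_{j-1})$ to $\min(g_j,\hat g_j)$.

On a regular piece, the $k$th relaxed feedback carries $\hat g_{j-1}$ to $\hat g_j$, so Lemma 6.2 applies. Use it on every regular piece, with tolerances summing to at most $\varepsilon'$. Add suitable constants and concatenate.

The result is a scheme of width at most $2\varepsilon'$ from $\min_{i\le k}v_i(\alpha,\cdot)+(C'+2)\varepsilon'$ to $g'$. □

PROOF OF THEOREM 6.1. Let $\tau=T/n$ and $t_k=k\tau$. Take for $A$ a finite $\tau$-net of $\Gamma$. Take also a finite set of probability vectors on $A$ that is $\tau$-dense in the $\ell^1$ norm, and regard them as constant relaxed feedbacks.

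Freezing $(t,x)$ at the initial point shows that any control on $[t_k,t_{k+1}]$ is matched by one of these feedbacks, up to $C\tau^2$ in both endpoint and running cost. By the dynamic programming principle and Lemma 6.3, there is a scheme of width at most $\tau^2$ from $V(t_k,\cdot)+C\tau^2$ to $V(t_{k+1},\cdot)$.

Replace each regular piece by an $A$-valued feedback from Lemma 2.3. The scheme has finitely many pieces and its functions are Lipschitz, so this can be done at a total extra cost of at most $\tau^2$.

The concatenated feedback on $[0,T]$ is admissible. Its regret is at most $C\tau^2$ on each full interval $[t_k,t_{k+1}]$, and at most $C\tau$ on the first, incomplete one. Its loss is therefore at most $C\tau$.

Under (A3), use the Lipschitz feedbacks of Lemma 2.3 instead. The windows have total length at most $T\tau$. Taking $\tau$ small completes the proof. □

**7. Concluding remarks.** Under (A1), a small loss always buys a uniquely solvable feedback. Whether it buys a Lipschitz one depends on the data. Under (A2) and (A3), the answer is given by a second Hamilton–Jacobi equation. For piecewise linear costs it depends on homotopy types, and no algorithm can supply it in general, even when the value function is known explicitly.

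Several questions are not settled here. The sufficiency part of Theorem 3.1 requires $N\ge7$, because of the h-cobordism theorem. The state dimension in Theorem 4.1 is unbounded, and we have not shown that the condition $P=0$ is undecidable in a fixed dimension. Finally, Theorem 3.1 suggests that for general Lipschitz data the relevant objects are the sets of optimal trajectories leaving and entering each point. We have no criterion in that generality, nor in the presence of state constraints.
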